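\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newdefinition{open}{Open question}
\allowdisplaybreaks[2]
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{The sequence reconstruction problem for multipermutations with the Hamming distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sequence reconstruction problem of V.~Levenshtein asks for the largest intersection of two metric balls of radius $r$ whose centers are at distance at least $d$. For permutations with the Hamming distance, X.~Wang and E.~V.~Konstantinova solved it for $d=2r$, where disjoint transpositions are extremal if $r$ is even, and gave a lower bound for $d=2r-1$. We study how far these results extend to multipermutations, in which each of $m$ symbols occurs $\lambda$ times. For $d=2r$ we find the exact value for all even $r$ exceeding an absolute constant, all $\lambda$, and all $m\geqslant 2\lceil r/\lambda\rceil$. Repeated disjoint transpositions remain extremal with one family of exceptions: a repeated $3$-cycle can be better, by a factor approaching $\sqrt{3/2}$. If $m>2\lceil r/\lambda\rceil$, we also find the value within a factor $4+o(1)$ for $d=2r$ and large odd $r$, and within an absolute constant factor for $d=2r-1$ and $r\geqslant 4$.
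\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

In 2001, V.~Levenshtein~\cite{L1} asked how many distinct erroneous copies of a codeword are needed to recover it. If the code has minimum distance $d$ and each copy contains at most $r$ errors, then in the worst case the answer is one more than
\begin{equation}
\max_{\rho(x,y)\geqslant d}|B_r(x)\cap B_r(y)|,\label{eq1}
\end{equation}
where $\rho$ is the metric and $B_r(x)$ is the ball of radius $r$ around $x$. He computed~(\ref{eq1}) for the Hamming and Johnson graphs, which are distance-regular.

For permutations of length $n$ with the Hamming distance, the intersection depends on a cycle type and not only on the distance. Denote~(\ref{eq1}) by $N(n,d,r)$ in this case. X.~Wang and E.~V.~Konstantinova~\cite{WK} proved that for $n\geqslant 2r$ and $t\geqslant 2$ we have:
\begin{equation}
N(n,2r,r)=
\begin{cases}
\binom{2t}{t}, & \text{if $r=2t$};\\
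2\binom{2t-2}{t-1}, & \text{if $r=2t+1$}.
\end{cases}\label{eq2}
\end{equation}
For even $r$ the maximum is attained by $r$ disjoint transpositions. They also gave a lower bound on $N(n,2r-1,r)$ of order $2^r/\sqrt r$. Centers at distance $2$, $3$ or $4$ were studied in~\cite{WFK}, and $N(n,2,r)$ was found for $r\leqslant 4$ in~\cite{WFK} and for $r=5,6,7$ in~\cite{Abd}.

Permutations and Johnson graphs of half weight are the extreme members of one family. A \emph{multipermutation} is a word of length $n=m\lambda$ in which each of $m$ symbols occurs $\lambda$ times. Codes of such words are called frequency permutation arrays~\cite{HM}. Let $N_\lambda(n,d,r)$ be the value of~(\ref{eq1}) for them under the Hamming distance. The case $\lambda=1$ gives permutations, and $m=2$ gives a Johnson graph. We know of no earlier result on~(\ref{eq1}) between these two cases.

In both extreme cases, for $d=2r$ and even $r$, it is best to exchange symbols in disjoint pairs. The same construction for general $\lambda$ gives an intersection of size
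\begin{equation}
T_\lambda(r)=[z^{\lfloor r/2\rfloor}]\,Q_\lambda(z)^aQ_b(z),\qquad Q_k(z)=\sum_{i=0}^k\binom ki^2z^i,\label{eq3}
\end{equation}
where $r=a\lambda+b$ and $0\leqslant b<\lambda$. In this paper, we show that this construction is not always optimal, and for large even $r$ we determine exactly how far it can be improved. Put
\begin{equation}
U_\lambda(r)=
\begin{cases}
\binom{2r/3}{r/3}^3, & \text{if $3\mid r$ and $\lambda<r\leqslant 3\lambda/2$};\\
0, & \text{otherwise}.
\end{cases}\label{eq4}
\end{equation}
Our main result (Theorem~\ref{thm1}) is that there is an absolute constant $r_0$ such that
$$N_\lambda(n,2r,r)=\max\{T_\lambda(r),U_\lambda(r)\}$$
for all even $r\geqslant r_0$, all $\lambda$ and all $m\geqslant 2\lceil r/\lambda\rceil$. The second term comes from a repeated $3$-cycle, and it is the larger one for infinitely many parameters. We do not compute $r_0$.

For $m>2\lceil r/\lambda\rceil$ we prove two further estimates. For large odd $r$ the same maximum gives $N_\lambda(n,2r,r)$ within a factor $4+o(1)$ (Theorem~\ref{thm2}). For $r\geqslant4$ the value $N_\lambda(n,2r-1,r)$ has order $\min\{\lambda,r\}\,T_\lambda(r)$, uniformly in all parameters (Theorem~\ref{thm3}).

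The proofs count Eulerian subdigraphs with a prescribed number of arcs. Without the condition on the number of arcs, this amounts to counting Eulerian orientations. A.~Schrijver~\cite{Sch} showed that, among loopless regular multigraphs, unions of two-vertex components have the most Eulerian orientations per vertex. See~\cite{LV,BS} for refinements, including bounds by vertex elimination. The repeated $3$-cycle shows that two-vertex components need not be extremal once the number of arcs is prescribed. We represent the count by an integral over a torus, as is usual for Eulerian orientations~\cite{McK}.

Section~\ref{sec2} contains notation and auxiliary inequalities. In Section~\ref{sec3} we pass from multipermutations to digraphs and give the two constructions. The key estimates are proved in Section~\ref{sec4}. The cases $d=2r$ and $d=2r-1$ are treated in Sections~\ref{sec5} and~\ref{sec6}. Section~\ref{sec7} deals with larger radii and states an open question.

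\section{Preliminaries}
\label{sec2}

Let $\mathrm{Sym}_{m,\lambda}$ be the set of words $\pi=[\pi_1\ldots\pi_n]$, $n=m\lambda$, containing each symbol of $[m]=\{1,\ldots,m\}$ exactly $\lambda$ times. We write $d(\pi,\tau)$ for the Hamming distance, and all balls are taken in $\mathrm{Sym}_{m,\lambda}$.

The letter $C$ denotes a positive absolute constant, which may change from line to line. We write $x\asymp y$ if $y/C\leqslant x\leqslant Cy$. Brackets $\langle\cdot\rangle$ denote the average over independent angles, each uniform modulo $2\pi$. For real $s\geqslant0$ put
$$c(s)=\langle|\cos(\theta/2)|^{2s}\rangle=\frac{\Gamma(s+1/2)}{\sqrt\pi\,\Gamma(s+1)}.$$
Then $c(0)=1$, $c(s)\sim(\pi s)^{-1/2}$, and $4^kc(k)=\binom{2k}k=Q_k(1)$ for integers $k$. The function $h=\log c$ is decreasing, and $h''>0$.

For $s=a\lambda+b$, where $a$ is an integer and $0\leqslant b<\lambda$, put $\gamma(s)=c(\lambda)^ac(b)$. This is a decreasing function of $s$. If $s$ is an integer, put $R_s=Q_\lambda^aQ_b$, so that $R_s(1)=4^s\gamma(s)$.

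We use two known facts.

\begin{lemma}[\cite{VM,Pit}]
\label{lm1}
1. Every nonzero polynomial $\sum_i\binom Ai\binom B{k-i}z^i$, where $A,B,k$ are non-negative integers, has only real zeros.

2. Let $P$ have non-negative coefficients and only real zeros. If the distribution $p_i=[z^i]P(z)/P(1)$ has mean $\mu$ and variance $V>0$, then for all $i$ we have:
$$\left|p_i-(2\pi V)^{-1/2}e^{-(i-\mu)^2/(2V)}\right|\leqslant C/V.$$
\end{lemma}

Thus $R_s$ has only real zeros. It is symmetric, so $T_\lambda(s)$ is its largest coefficient. The distribution given by $Q_k$ is hypergeometric with variance $k^2/(8k-4)$. For $0\leqslant k\leqslant\lambda$ this differs from $k\lambda/(8\lambda-4)$ by at most $1/8$, and for $k=\lambda$ the two are equal. Hence $R_s$ gives variance $s\lambda/(8\lambda-4)+O(1)$, and
\begin{equation}
T_\lambda(s)=(1+o(1))\,4^s\gamma(s)\sqrt{\frac{4\lambda-2}{\pi\lambda s}}\label{eq5}
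\end{equation}
as $s\to\infty$, uniformly in $\lambda$. In particular, $T_\lambda(s)\asymp4^s\gamma(s)/\sqrt s$ for all $s\geqslant1$.

The next lemma follows from the strong $q$-log-convexity of the polynomials $Q_k$, see~\cite{CTWY,Zhu}. We include a short proof which uses a change of variables of J.~Ginibre~\cite{Gin}.

\begin{lemma}
\label{lm2}
If integers $k_i\in[0,\lambda]$ have sum $s$, then $\prod_iQ_{k_i}\leqslant R_s$ coefficientwise.
\end{lemma}
\begin{proof}
It suffices to show that $Q_jQ_k\leqslant Q_{j+1}Q_{k-1}$ for $j\geqslant k\geqslant1$. Put $X=1+u^2+2u\cos(\alpha-\beta)$ and $Y=1+u^2+2u\cos(\alpha+\beta)$. The angles $\alpha\pm\beta$ are independent and uniform, and $\langle X^k\rangle=Q_k(u^2)$. So for $p=j-k+1$ we have:
$$(Q_{j+1}Q_{k-1}-Q_jQ_k)(u^2)=\tfrac12\left\langle(XY)^{k-1}(X-Y)(X^p-Y^p)\right\rangle.$$
Let $\mathcal K$ be the set of combinations of the functions $\sin i\alpha\,\sin l\beta$, $i,l\geqslant1$, whose coefficients are polynomials in $u$ with non-negative coefficients. Since $\cos i(\alpha-\beta)-\cos i(\alpha+\beta)=2\sin i\alpha\sin i\beta$, both $X-Y$ and $X^p-Y^p$ belong to $\mathcal K$. Moreover,
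$$XY=1+u^4+4u(1+u^2)\cos\alpha\cos\beta+u^2(1+2\cos2\alpha)+u^2(1+2\cos2\beta).$$
Multiplication by $\cos\alpha$ or by $1+2\cos2\alpha$ preserves $\mathcal K$; for the latter note that $(1+2\cos2\alpha)\sin\alpha=\sin3\alpha$. The same holds for $\beta$, and hence for multiplication by $XY$. By orthogonality, the average of a product of two elements of $\mathcal K$ has non-negative coefficients.
\end{proof}

\begin{lemma}
\label{lm3}
If real numbers $s_1,\ldots,s_j\in[0,\lambda]$ have sum $s$, then $\prod_ic(s_i)\leqslant\gamma(s)$. In particular, $\gamma(s)\gamma(s')\leqslant\gamma(s+s')$. If all $s_i\geqslant1/2$, then
$$\prod_ic(s_i)\leqslant\kappa_1^{\,j-\lceil s/\lambda\rceil}\gamma(s),$$
where $\kappa_1<1$ is an absolute constant.
\end{lemma}
\begin{proof}
Moving weight from a smaller number to a larger one does not decrease the product, since $h$ is convex. This gives the first two statements.

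Let all $s_i\geqslant1/2$, let $j>\lceil s/\lambda\rceil$, and let $s_1$ be the smallest number. Choose $\delta_2,\ldots,\delta_j\geqslant0$ with sum $s_1$ such that $s_i+\delta_i\leqslant\lambda$. By convexity, $h(s_i+\delta_i)\geqslant h(s_i)+\delta_ih'(s_1)$, so
$$\sum_{i\geqslant1}h(s_i)\leqslant\sum_{i\geqslant2}h(s_i+\delta_i)+h(s_1)-s_1h'(s_1).$$
The function $h(t)-th'(t)$ vanishes at zero and is strictly decreasing. Let $\log\kappa_1$ be its value at $1/2$. Repeating this step $j-\lceil s/\lambda\rceil$ times and using the first statement, we get the result.
\end{proof}

\section{The digraph of two multipermutations}
\label{sec3}

Digraphs may have parallel arcs, and $|G|$ is the number of arcs of $G$. A set of arcs is \emph{balanced} if its in-degree and out-degree agree at every vertex, that is, if it splits into directed cycles. A digraph is \emph{admissible} if it is balanced, has no loops or isolated vertices, and has all out-degrees at most $\lambda$. Its out-degrees are also at most $|G|/2$. If $|G|=2r$, let $M(G)$ be the number of balanced sets of $r$ arcs of $G$.

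For $\pi,\tau\in\mathrm{Sym}_{m,\lambda}$, let $G(\pi,\tau)$ have one arc $\pi_i\to\tau_i$ for each position $i$ with $\pi_i\neq\tau_i$. This digraph is admissible and has $d(\pi,\tau)$ arcs. For any word $\sigma$ we have:
\begin{equation}
d(\pi,\sigma)+d(\sigma,\tau)=d(\pi,\tau)+e_1+2e_2,\label{eq6}
\end{equation}
where $e_1$ counts the positions in which $\pi_i,\tau_i,\sigma_i$ are pairwise distinct and $e_2$ counts those in which $\pi_i=\tau_i\neq\sigma_i$. The following lemma extends~\cite[Lemma~8]{WK}.

\begin{lemma}
\label{lm4}
Every admissible digraph with at most $m$ vertices is isomorphic to some $G(\pi,\tau)$. If $d(\pi,\tau)=2r$, then $|B_r(\pi)\cap B_r(\tau)|=M(G(\pi,\tau))$.
\end{lemma}
\begin{proof}
Place the digraph on $[m]$ and add loops until all out-degrees equal $\lambda$. Listing the tails and the heads of the $n$ arcs gives $\pi$ and $\tau$.

If $d(\pi,\tau)=2r$, then by~(\ref{eq6}) a word in both balls is obtained from $\pi$ by replacing $\pi_i$ with $\tau_i$ on a set of exactly $r$ arcs. Such a word is a multipermutation if and only if this set is balanced.
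\end{proof}

The \emph{dipole} of order $k$ has two vertices and $k$ arcs in each direction. Its balanced sets are enumerated by size by $Q_k(z^2)$. Every component with two vertices is a dipole, and we let $w(G)$ be the number of vertices of $G$ in the other components. Thus $w(G)=0$ or $w(G)\geqslant3$.

For an integer $s=a\lambda+b$ with $0\leqslant b<\lambda$, let $K_s$ be the disjoint union of $a$ dipoles of order $\lambda$ and, if $b>0$, one of order $b$. It has $2\lceil s/\lambda\rceil$ vertices, and its balanced sets are enumerated by $R_s(z^2)$. Hence $M(K_r)=T_\lambda(r)$ for even $r$.

Let $\Delta_\mu$ be the directed triangle with every arc repeated $\mu$ times. A balanced set takes equally many arcs from its three parallel classes. Hence for $3\mid r$ we have $M(\Delta_{2r/3})=\binom{2r/3}{r/3}^3$, and this digraph is admissible if $r\leqslant3\lambda/2$.

\begin{example}
\label{ex1}
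Let $m=\lambda=4$ and $r=6$. The words
$$\pi=[1111\,2222\,3333\,4444],\qquad\tau=[2222\,3333\,1111\,4444]$$
have $|B_6(\pi)\cap B_6(\tau)|=6^3=216$, whereas $T_4(6)=16+144+16=176$.

More generally, let $r\to\infty$ with $3\mid r$, $r\leqslant3\lambda/2$ and $\lambda/r\to\alpha\in[2/3,1)$. Then $U_\lambda(r)\sim4^r(3/(\pi r))^{3/2}$, and~(\ref{eq5}) gives:
$$\frac{U_\lambda(r)}{T_\lambda(r)}\to\frac32\sqrt{3\alpha(1-\alpha)}.$$
The limit equals $\sqrt{3/2}$ for $\alpha=2/3$. It exceeds one exactly when $\alpha<\frac12\left(1+\sqrt{11/27}\right)=0.819\ldots$
\end{example}

\section{The key technical lemmas}
\label{sec4}

Put $g(\psi)=|\cos(\psi/2)|$, and let $\|\psi\|$ be the distance from $\psi$ to $2\pi\mathbb Z$, so that $g(\psi)\leqslant e^{-\|\psi\|^2/8}$. Assign an angle $\theta_v$ to each vertex of $G$ and take one more angle $\varphi$. For an arc $e$ from $u$ to $v$ put $\psi_e=\theta_u-\theta_v+\varphi$. We define
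$$J(G)=\Big\langle\prod_eg(\psi_e)\Big\rangle,\qquad L(G)=\sup_{(\varphi_e)}\Big\langle\prod_{e=(u,v)}g(\theta_u-\theta_v+\varphi_e)\Big\rangle.$$
In $L(G)$ every arc has its own fixed phase $\varphi_e$, and the average is over the $\theta_v$ only. Note that $L$ is multiplicative over components.

Consider the sets of arcs having a prescribed size and a prescribed difference of out-degree and in-degree at each vertex. Their number is a Fourier coefficient of $\prod_e(1+e^{\mathrm i\psi_e})$, so it is at most $2^{|G|}J(G)$. In particular,
\begin{equation}
M(G)\leqslant4^rJ(G)\quad\text{if }|G|=2r.\label{eq7}
\end{equation}
Taking $\varphi=0$, we see in the same way that $G$ has at most $2^{|G|}L(G)$ balanced sets in total.

Let $H$ be admissible with $2s$ arcs, $w\geqslant3$ vertices and $p$ components, none of which is a dipole. Here $s$ may be a half-integer. Order each component so that every vertex except the first is adjacent to an earlier one. For each of these $w-p$ vertices, let $2s_i$ be the number of arcs joining it to earlier vertices. Then $1/2\leqslant s_i\leqslant\lambda$ and $\sum_is_i=s$. Put $\Pi(H)=\prod_ic(s_i)$.

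We integrate over the vertices in the reverse order and apply H\"older's inequality at each of them. For any phases and any $\eta>0$ this gives:
\begin{equation}
\Big\langle\prod_{e=(u,v)}g(\theta_u-\theta_v+\varphi_e)^\eta\Big\rangle\leqslant\prod_ic(\eta s_i).\label{eq8}
\end{equation}
Similarly, a dipole of order $k$ has $L\leqslant c(k)$. Since $p\leqslant\lfloor w/3\rfloor$ and $s\leqslant w\lambda/2$, Lemma~\ref{lm3} gives:
\begin{equation}
L(H)\leqslant\Pi(H)\leqslant\kappa_1^{\lfloor w/2\rfloor-\lfloor w/3\rfloor}\gamma(s).\label{eq9}
\end{equation}
The exponent is at least $w/9$ for $w\geqslant4$, but it vanishes for $w=3$.

\begin{lemma}
\label{lm5}
There is an absolute constant $\kappa\in[\kappa_1^{1/9},1)$ such that every admissible digraph $G$ with $2s$ arcs satisfies $L(G)\leqslant\kappa^{w(G)}\gamma(s)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm3} we may delete the dipole components. By~(\ref{eq9}) we may then assume that $G$ is connected and has three vertices. If $s\leqslant\lambda$, then $\Pi(G)\leqslant\kappa_1\gamma(s)$ by Lemma~\ref{lm3}.

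Let $s=\lambda+b$, where $1/2\leqslant b\leqslant\lambda/2$. Let $k_1,k_2,k_3$ be the numbers of arcs, in either direction, between the three pairs of vertices. Their sum is $2\lambda+2b$, and any two of them sum to at most $2\lambda$. Hence $2b\leqslant k_i\leqslant2\lambda-2b$. So $(k_1,k_2,k_3)$ is majorized by $(2\lambda-b,3b,0)$, and it is a convex combination of the rearrangements of that vector.

Fix the phases, and let $g_i$ be the geometric mean of the $k_i$ factors belonging to the $i$th pair. Any two of $g_1,g_2,g_3$ are independent, and $\langle g_i^{2t}\rangle\leqslant c(t)$ for $t\geqslant0$ by H\"older's inequality. Applying it once more, we get:
$$\langle g_1^{k_1}g_2^{k_2}g_3^{k_3}\rangle\leqslant c(\lambda-b/2)\,c(3b/2).$$
Since $h$ is convex and $\lambda\geqslant2b$, it follows that
$$\frac{L(G)}{\gamma(s)}\leqslant\frac{c(\lambda-b/2)}{c(\lambda)}\cdot\frac{c(3b/2)}{c(b)}\leqslant\frac{c(3b/2)^2}{c(2b)\,c(b)}.$$
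The last expression is continuous, is less than one for $b\geqslant1/2$, and tends to $2\sqrt2/3$ as $b\to\infty$. So its supremum is less than one, which completes the proof.
\end{proof}

\begin{lemma}
\label{lm6}
If $H$ is as above, then
\begin{equation}
J(H)\leqslant Cw^2\,\Pi(H)/\sqrt s.\label{eq10}
\end{equation}
Moreover, every admissible digraph $G$ with $2s>0$ arcs and $w(G)=w$ satisfies
\begin{equation}
J(G)\leqslant C(w+1)^2\kappa^w\gamma(s)/\sqrt s.\label{eq11}
\end{equation}
\end{lemma}
\begin{proof}
Split $H$ into directed cycles. For some $\ell\leqslant w$ there are at least $2s/(w\ell)$ cycles of length $\ell$. On each of them $\sum\psi_e=\ell\varphi$, so $\sum\|\psi_e\|^2\geqslant\|\ell\varphi\|^2/\ell$. Therefore,
$$\prod_eg(\psi_e)\leqslant\exp\Big(-\frac{s\|\ell\varphi\|^2}{4w^4}\Big)\prod_eg(\psi_e)^{1-1/w}.$$
Put $C_0=\sup_tc(t/2)/c(t)<\infty$. By convexity of $h$ we have $c((1-1/w)t)\leqslant C_0^{2/w}c(t)$. So for fixed $\varphi$, by~(\ref{eq8}), the average of the last product is at most $C_0^2\Pi(H)$. The average of the exponential is at most $w^2/\sqrt{\pi s}$. This proves~(\ref{eq10}).

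If the dipole components of $G$ contain at most half of its arcs, then~(\ref{eq11}) follows from~(\ref{eq9}) and~(\ref{eq10}) for the rest of $G$, the bound $L\leqslant c(k)$ for the dipoles, and Lemma~\ref{lm3}.

Otherwise the orders of the dipoles sum to at least $s/2$. For fixed $\varphi$, a dipole of order $k$ contributes the factor $2^{-k}\langle|\cos\theta+u|^k\rangle$, where $u=|\cos\varphi|$. For the $L^k$-norms we have:
$$\|\cos\theta+u\|_k\leqslant u\|1+\cos\theta\|_k+(1-u)\|\cos\theta\|_k\leqslant\Big(1-\frac{1-u}6\Big)\|1+\cos\theta\|_k.$$
Here we used that $\|\cos\theta\|_k/\|1+\cos\theta\|_k$ equals $2/\pi$ for $k=1$ and is at most $\sqrt{2/3}<5/6$ for $k\geqslant2$. Thus the factor is at most $c(k)e^{-k\sin^2\varphi/12}$. By Lemmas~\ref{lm3} and~\ref{lm5},
$$J(G)\leqslant\kappa^w\gamma(s)\big\langle e^{-s\sin^2\varphi/24}\big\rangle\leqslant C\kappa^w\gamma(s)/\sqrt s.\qedhere$$
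\end{proof}

\section{The values of $N_\lambda(n,d,r)$ for $d=2r$}
\label{sec5}

\begin{lemma}
\label{lm7}
There is an absolute constant $r_0$ with the following property. If $r\geqslant r_0$ and $G$ is an admissible digraph with $2r$ arcs and $M(G)\geqslant T_\lambda(r)$, then either $G$ is a disjoint union of dipoles, or $G=\Delta_{2r/3}$ with $3\mid r$ and $\lambda<r\leqslant3\lambda/2$.
\end{lemma}
\begin{proof}
Replacing $\lambda$ by $\min\{\lambda,r\}$ changes neither $T_\lambda(r)$ nor the admissible digraphs with $2r$ arcs. So let $\lambda\leqslant r$. Suppose that there is a sequence of counterexamples with $r\to\infty$. We pass to subsequences when necessary.

We have $w=w(G)\geqslant3$. By~(\ref{eq5}), (\ref{eq7}) and~(\ref{eq11}) we have $1\leqslant C(w+1)^2\kappa^w$, so $w$ is bounded. Let $H$ be the union of the components that are not dipoles. It has $2s\leqslant w\lambda$ arcs, where $s$ is an integer. By Lemma~\ref{lm2}, replacing the dipole components by $K_{r-s}$ does not decrease $M(G)$, so we assume that this has been done.

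First let $r/\lambda\to\infty$, so that $s=o(r)$. By Lemma~\ref{lm5}, $H$ has at most $\kappa^34^s\gamma(s)$ balanced sets. Each of them extends to at most $T_\lambda(r-s)$ balanced sets of size $r$. Hence Lemma~\ref{lm3} and~(\ref{eq5}) give:
$$M(G)\leqslant\kappa^34^s\gamma(s)\,T_\lambda(r-s)\leqslant(\kappa^3+o(1))\,T_\lambda(r),$$
a contradiction.

Now let $r/\lambda$ be bounded. Then $\lambda\to\infty$, the number of vertices of $G$ is bounded, and
\begin{equation}
T_\lambda(r)\sim4^r\gamma(r)\frac2{\sqrt{\pi r}},\qquad\gamma(r)\geqslant r^{-O(1)}.\label{eq12}
\end{equation}
We may fix the vertex set. Split $G$ into directed cycles, first removing as many cycles of length two as possible. There are finitely many possible cycles, viewed as cyclic sequences of vertices. We may assume that the number of uses of each of them, divided by $r$, converges. Call a cycle \emph{heavy} if the limit is positive, and let $G'$ be the union of all copies of the heavy cycles. Then $|G'|=(2-o(1))r$. For some fixed $\varepsilon>0$, every nonempty parallel class of $G'$ has at least $\varepsilon r$ arcs. There are three cases.

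\medskip
1. \emph{Some heavy cycle has length two.} Put $\delta=r^{-2/5}$. If $\|\psi_e\|>\delta$ for some $e\in G'$, then the integrand of $J(G)$ is at most $\exp(-\varepsilon r^{1/5}/8)$. By~(\ref{eq12}), these points contribute $o(\gamma(r)/\sqrt r)$.

At all other points the heavy cycle of length two gives $\|2\varphi\|\leqslant2\delta$. So $\varphi=\varphi_0+t$ with $\varphi_0\in\{0,\pi\}$ and $|t|\leqslant\delta$. For $e=(u,v)\in G'$, let $\xi_e\in[-2\delta,2\delta]$ be congruent to $\theta_u-\theta_v+\varphi_0$ modulo $2\pi$. The sum of the $\xi_e$ along a heavy cycle is a multiple of $\pi$ and is $O(\delta)$, so it is zero for large $r$. Hence $\sum_{e\in G'}\xi_e=0$. Since $\log g(x)=-x^2/8+O(x^4)$ near zero and $r\delta^4\to0$, we have uniformly:
$$\prod_{e\in G'}g(\psi_e)=\prod_{e\in G'}g(\xi_e+t)=(1+o(1))\,e^{-|G'|t^2/8}\prod_{e\in G'}g(\xi_e).$$
Fix $\varphi_0$ and $t$. Apply the definition of $L(G)$ with the phase $\varphi_0$ on $G'$ and the phase $\varphi_0+t$ on the other arcs. Then integrate over $t$ and sum over $\varphi_0$. By Lemma~\ref{lm5}, we get:
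\begin{align*}
J(G)&\leqslant(1+o(1))\,L(G)\,\frac2{2\pi}\int_{-\infty}^\infty e^{-|G'|t^2/8}\,dt+o\Big(\frac{\gamma(r)}{\sqrt r}\Big)\\
&\leqslant(\kappa^3+o(1))\,\gamma(r)\frac2{\sqrt{\pi r}}.
\end{align*}
By~(\ref{eq7}) and~(\ref{eq12}), this contradicts $M(G)\geqslant T_\lambda(r)$.

\medskip
2. \emph{No heavy cycle has length two, and $G'$ has $q\geqslant4$ vertices.} Then $G'$ has $p\leqslant\lfloor q/3\rfloor$ components, none of which is a dipole, and $q-p\geqslant\lceil q/2\rceil+1$. Each of the $q-p$ factors of $\Pi(G')$ is at most $c(\varepsilon r/2)$. Since $g\leqslant1$, inequality~(\ref{eq10}) gives:
$$J(G)\leqslant J(G')=O\big(r^{-(\lceil q/2\rceil+2)/2}\big).$$
On the other hand, $|G'|\leqslant q\lambda$, so $r\leqslant\lceil q/2\rceil\lambda+b'$ with $0\leqslant b'=o(r)$. Hence $\gamma(r)\geqslant c(\lambda)^{\lceil q/2\rceil}c(b')$, and $\gamma(r)\,r^{(\lceil q/2\rceil+1)/2}\to\infty$. By~(\ref{eq7}) and~(\ref{eq12}) we get $M(G)=o(T_\lambda(r))$, a contradiction.

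\medskip
3. \emph{No heavy cycle has length two, and $G'$ has three vertices.} No opposite arcs remain after the cycles of length two are removed. So $G'=\Delta_\mu$ with $\mu=(2/3-o(1))r\leqslant\lambda$.

Suppose that every arc of $G$ is parallel to an arc of $G'$. Then $3\mid r$ and $G=\Delta_{2r/3}$. Since $G$ is a counterexample, $\lambda=r$. But then $M(G)=O(4^rr^{-3/2})$ and $T_\lambda(r)\asymp4^r/r$, a contradiction.

So some arc $e$ of $G$ is not parallel to any arc of $G'$. Let $F$ and $F'$ be balanced sets of size $r$. The difference of their indicator functions is a circulation whose values sum to zero. If $F$ and $F'$ agree outside $G'$, then its sums on the three classes of $G'$ are equal, and hence zero. Thus the part of $F$ outside $G'$ determines how many arcs $F$ has in each class.

Moreover, $F$ and $F'$ cannot differ outside $G'$ in the arc $e$ alone. This is clear if $e$ has an end outside the triangle. Otherwise $e$ is opposite to one of the classes. If the circulation has the value $\pm1$ on $e$, then its sums on the classes are $j\pm1,j,j$ for some integer $j$, and its total is $3j\pm2\neq0$.

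Therefore, at most half of the subsets of $G\setminus G'$ occur, and
$$M(G)\leqslant2^{2r-3\mu-1}\binom\mu{\lfloor\mu/2\rfloor}^3=\Big(\frac{3\sqrt3}2+o(1)\Big)\frac{4^r}{(\pi r)^{3/2}}.$$
Since $\lambda\geqslant r/2$, Lemma~\ref{lm3} gives $\gamma(r)\geqslant c(r/2)^2$. So by~(\ref{eq12}) we have $T_\lambda(r)\geqslant(4-o(1))4^r(\pi r)^{-3/2}$. As $3\sqrt3/2<4$, this is again a contradiction, which completes the proof.
\end{proof}

\begin{theorem}
\label{thm1}
For any $r\geqslant r_0$, $\lambda\geqslant1$ and $m\geqslant2\lceil r/\lambda\rceil$, we have:
\begin{equation}
N_\lambda(n,2r,r)\leqslant\max\{T_\lambda(r),U_\lambda(r)\}.\label{eq13}
\end{equation}
Equality holds if $r$ is even or if $U_\lambda(r)\geqslant T_\lambda(r)$. In these cases the digraph of every extremal pair is a disjoint union of dipoles or is $\Delta_{2r/3}$.
\end{theorem}
\begin{proof}
Balls whose centers are at distance greater than $2r$ are disjoint. So by Lemma~\ref{lm4}, $N_\lambda(n,2r,r)$ is the maximum of $M(G)$ over admissible digraphs with $2r$ arcs and at most $m$ vertices. A union of dipoles has $M(G)\leqslant T_\lambda(r)$ by Lemma~\ref{lm2}. Hence Lemma~\ref{lm7} gives~(\ref{eq13}).

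If $r$ is even, then $K_r$ attains $T_\lambda(r)$. If $U_\lambda(r)>0$, then $m\geqslant4$ and $\Delta_{2r/3}$ attains $U_\lambda(r)$. This gives the equality, and the last statement follows from Lemma~\ref{lm7}.
\end{proof}

For odd $r$ a union of dipoles has $M(G)=0$, so we need another construction. For $\lambda\geqslant2$ and $r\geqslant4$ put
$$j=\min\{\lambda,r-1\},\qquad s=r-1-j,\qquad P(z)=\sum_{i=0}^{j-2}\binom j{i+1}\binom{j-2}iz^i,$$
and
$$A=\begin{cases}
[z^{(r-2)/2}]\,Q_{j-1}(z)R_s(z), & \text{if $r$ is even};\\
[z^{(r-3)/2}]\,P(z)R_s(z), & \text{if $r$ is odd}.
\end{cases}$$
Note that $K_s$ has at most $2\lceil r/\lambda\rceil-2$ vertices.

\begin{lemma}
\label{lm8}
We have $A\geqslant(1/16-o(1))\,T_\lambda(r)$ as $r\to\infty$, uniformly in $\lambda\geqslant2$. Moreover, $A\geqslant T_\lambda(r)/C$ for all $r\geqslant4$.
\end{lemma}
\begin{proof}
The polynomials $Q_{j-1}$ and $P$ are symmetric, and by Lemma~\ref{lm1} they have only real zeros. Both take the value $4^{j-1}c(j-1)$ at one. They give hypergeometric distributions with variances $(j-1)^2/(8j-12)$ and $j(j-2)/(8j-12)$, each equal to $j/8+O(1)$.

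So $A$ is the central coefficient of a symmetric polynomial with only real zeros and with variance $r\lambda/(8\lambda-4)+O(1)$. The value of this polynomial at one is
$$4^{r-2}c(j-1)\gamma(s)\geqslant4^{r-2}c(j)\gamma(s)=4^{r-2}\gamma(r-1)\geqslant4^{r-2}\gamma(r).$$
The first statement follows from Lemma~\ref{lm1} and~(\ref{eq5}). For bounded $r$ we use $A\geqslant1$ and $T_\lambda(r)\leqslant4^r$.
\end{proof}

\begin{theorem}
\label{thm2}
For odd $r\to\infty$, uniformly in $\lambda\geqslant1$ and $m>2\lceil r/\lambda\rceil$, we have:
$$N_\lambda(n,2r,r)\geqslant\max\big\{(1/4-o(1))\,T_\lambda(r),\,U_\lambda(r)\big\}.$$
The constant $1/4$ cannot be increased.
\end{theorem}
\begin{proof}
The bound $U_\lambda(r)$ is given by $\Delta_{2r/3}$. For $\lambda=1$ we have $T_1(r)=\binom r{\lfloor r/2\rfloor}$, and~(\ref{eq2}) gives $N(n,2r,r)\sim T_1(r)/4$. This settles that case and shows that $1/4$ is best possible.

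Let $\lambda\geqslant2$. Take $j$ arcs $1\to2$, $j-2$ arcs $2\to1$, two arcs $2\to3$ and two arcs $3\to1$, and add a disjoint copy of $K_s$. This digraph $G$ is admissible, with $2r$ arcs and at most $m$ vertices. Choose one arc $2\to3$, one arc $3\to1$, any $i$ arcs $2\to1$, any $i+1$ arcs $1\to2$, and a balanced set of $r-3-2i$ arcs of $K_s$. We obtain a balanced set of size $r$. Hence $M(G)\geqslant4A$, and the result follows from Lemma~\ref{lm8}.
\end{proof}

\section{The bounds on $N_\lambda(n,d,r)$ for $d=2r-1$}
\label{sec6}

\begin{theorem}
\label{thm3}
For any $r\geqslant4$, $\lambda\geqslant1$ and $m>2\lceil r/\lambda\rceil$, we have:
$$N_\lambda(n,2r-1,r)\asymp\min\{\lambda,r\}\,T_\lambda(r).$$
\end{theorem}
\begin{proof}
Put $\lambda^*=\min\{\lambda,r\}$. By~(\ref{eq7}) and~(\ref{eq11}), centers at distance $2r$ give at most $C\,T_\lambda(r)$ common words. So let $d(\pi,\tau)=2r-1$, $G=G(\pi,\tau)$ and $w=w(G)$. For $\sigma\in B_r(\pi)\cap B_r(\tau)$, let $F$ be the set of arcs in whose positions $\sigma$ agrees with $\tau$. By~(\ref{eq6}) we have $e_2=0$ and $e_1\leqslant1$.

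If $e_1=0$, then $F$ is balanced and has size $r-1$ or $r$. If $e_1=1$, then the position of one arc $e=(u,v)$ carries a symbol $v'\notin\{u,v\}$. In this case $|F|=r-1$, and $F$ becomes balanced after a new arc $u\to v'$ is added. Hence $F$ contains a path from $v'$ to $u$, and $u,v,v'$ lie in one component of $G$, which is not a dipole. So there are at most $w\lambda^*\cdot w$ choices of $(e,v')$. Each choice prescribes the size of $F$ and its degree differences. Therefore,
$$|B_r(\pi)\cap B_r(\tau)|\leqslant(2+w^2\lambda^*)\,2^{2r-1}J(G).$$
We apply~(\ref{eq11}). The quantity $(w+1)^4\kappa^w$ is bounded, and $\gamma(r-1/2)\leqslant\gamma(r)/c(1/2)$ by Lemma~\ref{lm3}. Together with~(\ref{eq5}), this gives the upper bound.

For $\lambda=1$ the lower bound follows from~(\ref{eq2}), since $N(n,2r-1,r)\geqslant N(n,2r,r)$. For $\lambda\geqslant2$, take $j$ arcs $1\to2$, $j-1$ arcs $2\to1$, one arc $2\to3$ and one arc $3\to1$, and add a disjoint copy of $K_s$. This digraph is admissible, with $2r-1$ arcs and at most $m$ vertices. We count the words $\sigma$ with $e_1=1$ and $v'=3$ for which $F$ contains $3\to1$ and does not contain $2\to3$.

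If $r$ is even, let $e$ be one of the $j$ arcs $1\to2$. The rest of $F$ can be any balanced set of size $r-2$ in the union of $K_s$ and the remaining dipole of order $j-1$. This gives $jA$ words.

If $r$ is odd, let $e$ be one of the $j-1$ arcs $2\to1$. The rest of $F$ can consist of any $i$ of the other arcs $2\to1$, any $i+1$ arcs $1\to2$, and a balanced set of $r-3-2i$ arcs of $K_s$. This gives $(j-1)A$ words.

Since $j-1\geqslant\lambda^*/3$, Lemma~\ref{lm8} completes the proof.
\end{proof}

For permutations, the lower bound of~\cite{WK} for $d=2r-1$ has the same order as the value for $d=2r$. Theorems~\ref{thm1}--\ref{thm3} show that the two distances give the same order only while $\min\{\lambda,r\}$ stays bounded.

\section{Further discussions}
\label{sec7}

The value for $d=2r$ also determines the leading term for larger radii. Let $D_k$ be the number of derangements of $k$ elements.

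\begin{theorem}
\label{thm4}
For fixed $\lambda\geqslant1$, $p\geqslant1$ and $k\geqslant2$, as $m\to\infty$ we have:
$$N_\lambda(n,2p,p+k)=N_\lambda(n,2p,p)\,D_k\binom nk+O(n^{k-1}).$$
In particular, for even $p\geqslant r_0$ the first factor equals $\max\{T_\lambda(p),U_\lambda(p)\}$.
\end{theorem}
\begin{proof}
Put $r=p+k$, and let $2p\leqslant d(\pi,\tau)\leqslant2r$ and $G=G(\pi,\tau)$. Let $W$ be the set of positions in which $\pi$ has a vertex of $G$, so that $|W|\leqslant2r\lambda$. By~(\ref{eq6}), a word $\sigma\in B_r(\pi)\cap B_r(\tau)$ differs from $\pi$ in at most $k$ positions outside $W$. Those with fewer than $k$ such positions number $O(n^{k-1})$.

If there are exactly $k$ such positions, then $d(\pi,\tau)=2p$, and in each position of $W$ the word $\sigma$ agrees with $\pi$ or with $\tau$. So on $W$ it uses only vertices of $G$, and hence uses each of them $\lambda$ times. Its restriction to $W$ is therefore given by a balanced set of $p$ arcs. Its restriction to the other positions is an arbitrary rearrangement of that of $\pi$ at distance $k$. All but $O(n^{k-1})$ sets of $k$ positions carry distinct symbols, so there are $D_k\binom nk+O(n^{k-1})$ such rearrangements. It remains to maximize $M(G)$.
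\end{proof}

The proof of Lemma~\ref{lm7} gives no explicit value of $r_0$, and for odd $r$ the bounds of Theorems~\ref{thm1} and~\ref{thm2} differ in general. We leave both points open.

\begin{open}
Does $N_\lambda(n,2r,r)=\max\{T_\lambda(r),U_\lambda(r)\}$ hold for every even $r\geqslant2$ and $m\geqslant2\lceil r/\lambda\rceil$? What is the exact value for odd $r$ when $\lambda\geqslant2$ and $U_\lambda(r)<T_\lambda(r)$?
\end{open}

\end{document}
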